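# Fully Dynamic k-Center Clustering in O(k + log² n) Time and Linear Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chan, Guerquin and Sozio maintain a $(2+\epsilon)$-approximate $k$-center clustering under insertions and deletions in $O(k^2\epsilon^{-1}\log\Delta)$ amortized time and $O(n\epsilon^{-1}\log\Delta)$ space. Here $n$ bounds the number of points and $\Delta$ is their aspect ratio. Bateni et al. later obtained update time $O((k+\log n)\,\epsilon^{-1}\log n\log\Delta)$ and proved that $\Omega(k)$ is necessary.

We remove all the logarithmic factors that multiply $k$. For every fixed $\epsilon>0$, we maintain a $(2+\epsilon)$-approximation in an arbitrary metric space in $O(k+\log^2 n)$ expected amortized time and $O(n)$ space, against an oblivious adversary. The update time is optimal up to a constant factor whenever $k\ge\log^2 n$. We also show that ratio exactly $2$ can be maintained in $n^{o(1)}$ expected time per update whenever $k=n^{o(1)}$, and in polylogarithmic time when $k$ is fixed.

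## 1 INTRODUCTION

Large collections of messages, photographs or positions change continually, and their items need not leave in the order in which they arrived. Clustering such a collection from scratch after every change is too expensive. This led Chan, Guerquin and Sozio [4] to study $k$-center clustering under arbitrary insertions and deletions.

Their algorithm and its successor [2] keep a copy of the data for each guess of the optimal radius. Each copy costs $O(k^2)$ per update in [4] and $O((k+\log n)\log n)$ in [2]. By comparison, the static greedy algorithm [8] spends $O(k)$ time per point, uses linear space and has ratio exactly $2$. We ask how much of this survives in the dynamic setting.

Our main result (Theorem 5.9) is a $(2+\epsilon)$-approximation with expected amortized update time
$$O\!\left(\frac k\epsilon\log\frac2\epsilon+\log^2 n\right)$$
and space $O(\frac n\epsilon\log\frac 2\epsilon)$. The approximation guarantee holds with certainty, and the time bound has a high-probability version. Our second result (Theorem 6.1) is a $2$-approximation with expected update time $O(k^2\,4^{\sqrt{\log n\log(k+2)}})$. To our knowledge, no earlier fully dynamic algorithm for general metrics attains ratio $2$ in time sublinear in $n$.

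Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the main algorithm, which is analyzed in Section 5. Section 6 treats ratio $2$, and Section 7 lists open questions.

## 2 RELATED WORK

Static $k$-center has $2$-approximation algorithms [8, 13], and any smaller constant ratio is NP-hard [14]. The insertion-only problem was studied in [6, 10, 16]. In the fully dynamic model, [5] reduces the memory of [4] at the price of ratio $4+\epsilon$. Constant-factor algorithms with few center changes appear in [3] and, against adaptive adversaries, in [9].

The best previous bounds for ratio $2+\epsilon$ are those of [4] and of Bateni et al. [2]. The latter also prove that any bounded ratio requires $\Omega(k)$ time per update, even without deletions [2, Theorem 2]. Table 1 compares the results. One advantage of [4] remains: it finds the cluster of a point in $O(1)$ time. Corollary 5.2 does the same, but Theorem 5.9 takes $O(\log n)$.

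| | ratio | update time | space |
|---|---|---|---|
| [4] | $2+\epsilon$ | $k^2\log\Delta$ | $n\log\Delta$ |
| [2] | $2+\epsilon$ | $(k+\log n)\log n\log\Delta$ | $n\log\Delta$ |
| [17], deletion times known | $2+\epsilon$ | $k\log\Delta+\log n$ | $n\log\Delta$ |
| Corollary 5.2 | $2+\epsilon$ | $k\log\Delta$ | $n\log\Delta$ |
| **Theorem 5.9** | $2+\epsilon$ | $k+\log^2n$ | $n$ |

Table 1: Asymptotic bounds for fixed $\epsilon$.

The work closest to our Section 4.1 is that of Moretti et al. [17], where each point announces its deletion time on arrival. They move orphaned points forward along the list of centers, and they recluster a suffix when most of its points will outlive their centers. We use the same forward moves and a similar suffix rule, but without knowing deletion times.

Several other ingredients have precedents. A window of $O(\epsilon^{-1}\log\epsilon^{-1})$ guesses is used for insertions in [10, 16]. Har-Peled and Mendel [11] contract polynomially small distances and restrict comparisons to nearby clusters in static doubling metrics. The tree of Section 4.2 is a variant of the net hierarchies of [11, 15]. The symmetry of a uniform pivot is familiar from [1], and Section 6 applies a sampling argument in the style of [7] to the algorithm of [8].

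## 3 NOTATION AND DEFINITIONS

**Definition 3.1 (k-Center Clustering).** Given a finite set $X$ in a metric space with distance $d$, find $C\subseteq X$ with $|C|\le k$ that minimizes $\max_{x\in X}d(x,C)$. The minimum is denoted by $\mathrm{OPT}$.

We often use that $h$ points pairwise more than $2\rho$ apart cannot be covered by fewer than $h$ balls of radius $\rho$.

**Adversarial Model.** As in [4], the metric and a sequence of $T$ updates are fixed before any random choice is made. The set $X$ of *live* points starts empty, consists of distinct points, and has size at most $n$, where $n>k$. A reinserted point counts as a new point. We say that $x$ *outlives* $y$ if $x$ is deleted after $y$. For this purpose, the points left at the end are deleted in some fixed order.

As in [2], the distance between any two previously inserted points, live or not, is available in unit time. Arithmetic, rounded logarithms, powers and uniform random choices also take unit time.

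**Parameters.** Let $0<\epsilon\le1$, $\tau=1+\epsilon/8$ and $K=4k$. A *threshold* is an integer power of $\tau$. Let $L$ be the least integer with $\lambda:=\tau^L\ge200/\epsilon$, so that $L=O(\epsilon^{-1}\log(2/\epsilon))$. For an integer *level* $i$, put $r_i=\lambda^i$. Level $i$ is *safe* if the current set $X$ can be covered by $K$ balls of radius $2r_{i+1}$.

**Blocks.** A *block of radius $\rho$* is a fixed set of points, all within $\rho$ of an *anchor*. The anchor may be a deleted point. A block is *alive* while it contains a live point. Distances between blocks are measured between their anchors.

## 4 ALGORITHM

The algorithm of [4] reclusters all later clusters whenever a center is deleted. We first replace this by a local repair, so that one threshold costs $O(k)$ per item (Section 4.1).

We then arrange that a point is responsible, on average, for items at only $O(L)$ thresholds. Every $k$ updates we find a level $\ell$ such that $X$ has $2k+1$ points roughly $r_\ell$ apart or more, but is contained in $K$ blocks of radius $O(r_{\ell+1})$. During the next $k$ updates, thresholds below $r_\ell$ are not needed, and thresholds from $r_{\ell+2}$ upward depend on only $O(k)$ blocks (Section 4.2).

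The difficulty is that $\ell$ may jump up and down. When it rises, we keep the old structures on a stack (Section 4.3). When it falls, we refine groups of points by random pivoting, in such a way that a point pays $O(k+\log^2n)$ over all levels together (Section 4.4).

### 4.1 Data Structure for One Threshold

The *list* $S(\theta)$ stores blocks, called its items. It has centers $c_1,\dots,c_h$ with $h\le K+1$, a cluster for each center, and a *pool* of unclustered items. The other members of a center's cluster are either *residents* or *guests*.

**Algorithm 1: Updating $S(\theta)$**

- **Walk$(x,t)$.** Make $x$ a guest. Compare it with $c_t,c_{t+1},\dots$ and put it in the first cluster whose center is within $\theta$. If there is none, $x$ enters the pool and ceases to be a guest.
- **Draw.** While the pool is nonempty and $h\le K$, append a uniformly random pool item as a new center. Compare it with all other pool items. Those within $\theta$ become its residents.
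- **Insert$(x)$.** Run Walk$(x,1)$, then Draw.
- **Delete$(x)$.** Remove $x$, and stop unless it was a center $c_t$. Let $A$ consist of the remaining items in clusters $t,\dots,h$ and in the pool.
  - If more than $\frac34|A|$ of them are guests, *reset*: dissolve these clusters and put all of $A$ in the pool.
  - Otherwise, renumber the centers and run Walk$(y,t)$ for every $y$ in the former cluster of $x$.
  - In both cases, finish with Draw.

Each cluster counts its members and guests, so the test takes $O(K)$ time. Every clustered item is within $\theta$ of its center and farther than $\theta$ from all earlier centers. Pool items are farther than $\theta$ from all centers, and the pool is empty if $h\le K$. This gives the following fact.

**Fact 4.1.** Suppose the items are alive, have radius $\rho<\theta/2$, and together contain $X$. Then $X$ has $h$ points pairwise more than $\theta-2\rho$ apart. If $h\le K$, the balls of radius $\theta+\rho$ around the centers' anchors cover $X$.

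### 4.2 Data Structure for Few Items

The *coarse structure* handles all thresholds at once for a small number of items. Every item inserted into it remains a node of a forest, even after deletion. Each node $z$ has a size $\sigma(z)$. Put $\alpha(z)=0$ if $z$ is alive. Otherwise, $\alpha(z)$ is the least size of a child whose subtree contains an alive node, or $\infty$ if there is no such child.

To insert $z$, consider the nodes $y$ with $\alpha(y)<\infty$ and $d(z,y)\le\sigma(y)/2$. The one minimizing $\max\{d(z,y),\alpha(y)\}$ becomes the parent of $z$, and this minimum becomes $\sigma(z)$. If there is no candidate, $z$ is a root of size $\infty$.

A node $z$ is *present* at threshold $\theta$ if $\alpha(z)\le\theta/\lambda<\sigma(z)$. A present node is *short* if $\sigma(z)\le4\theta$, and *tall* otherwise.

For each $\theta$ we keep a simplified list. It holds the present short nodes, and those present tall nodes that have at some time been within $\theta$ of a present short node. It has no pool, resets or bound on $h$: an item that walks past the last center becomes a center. The *centers at $\theta$* are the centers of this list together with the present nodes outside it. Lemma 5.3 completes the implementation.

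### 4.3 Frames

We rebuild everything at the start of each *epoch*. An epoch that starts with $n_0\le8k$ points lasts $k$ updates and uses only the coarse structure. Any other epoch lasts $\lfloor n_0/2\rfloor$ updates, so $|X|>K$ throughout, and is divided into *phases* of $k$ updates. Let $N$ be $n_0$ plus the length of the epoch. At most $N$ points occur in the epoch.

We keep two stacks of *frames*, one for even levels and one for odd levels. Each stack has its own copy of the points, and levels increase toward the top. A frame of level $i$ has two kinds of items:

- its own *groups*, which are blocks of radius $2r_{i-1}$;
- the alive *summary blocks* of the frame below it, which have radius at most $6r_{i-1}$.

These items are stored in a list $S(\theta)$ for each of the $L$ thresholds in $[r_i,r_{i+1})$. An item is deleted from these *threshold lists* as soon as it dies.

The items are also stored in a *summary list* $S(5r_{i+1})$. This list changes only when the frame is created or receives groups. It then performs its postponed deletions, in order of death, followed by the insertions. This happens only when the frame is on top and level $i$ is safe (Lemma 5.4). Since $5r_{i+1}-12r_{i-1}>4r_{i+1}$, the list then has at most $K$ centers. The union of the items in each cluster is a summary block of the frame, of radius at most $6r_{i+1}$. The next frame has level at least $i+2$, so this agrees with the radius stated above.

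Thus the summary blocks of a frame partition the live points of its own groups and of all lower groups. They stay fixed while any frame lies above it.

### 4.4 Moving Between Levels

Points travel down a stack in a *wave*. A wave is a forest of rooted trees on points, called *bundles*. The length of an edge is the distance between its ends. Bundles may contain deleted points, but a bundle with no live point is dropped.

The bundles are partitioned into *cells*, each with an anchor. The cells have *width* $w$ if every vertex is within $w$ of its cell's anchor. Two cells, possibly equal, are then *adjacent* if their anchors are within $3w$. So vertices in adjacent cells are within $5w$, and vertices in non-adjacent cells are more than $w$ apart. A cell adjacent to no other cell is *isolated*.

**Algorithm 2: Pass$(i)$.** Put $s=r_{i-1}$. The input has at most $K$ cells, of width $w\in[6s,6r_{i+3}]$.

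1. Cut all edges longer than $s/(4N)$. The pieces stay in their cells. Declare all bundles open.
2. While some bundle is open, draw a uniformly random open bundle as a *pivot*. Close it and start a new cell containing it, anchored at its root $y$. Compare $y$ with the root $x$ of each open bundle in an adjacent input cell.
   - If $d(x,y)\le s$, that bundle is *absorbed*: it is closed and joins the new cell. If moreover $d(x,y)\le s/(4N)$, *link* $x$ as a child of $y$.
   - Otherwise the comparison *fails*. At its $K$-th failure in this pass, the bundle is closed and forms a *stray* cell, anchored at $x$.

After step 1, bundles have diameter at most $s/4$. Hence the new cells have width $2s$. The roots of the pivots are pairwise more than $s$ apart, and a stray cell can arise only if there are at least $K>2k$ pivots. We obtain:

**Fact 4.2.** Live points taken from distinct pivots, as they stand after step 1, are more than $r_{i-1}/2$ apart. If a pass produces more than $2k$ cells, it has more than $2k$ pivots.

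To *settle* a wave at level $i$, push a frame of level $i$ unless the top frame has this level. Then insert the cells as groups. The frame keeps the bundles, and the wave ceases to exist.

To *pop* a frame of level $i+2$, turn the bundles of its groups into a wave and discard the frame. Bundles in the same summary block form one cell. This gives at most $K$ cells, of width $6r_{i+3}$.

For each stack, run the farthest-first algorithm [8] with $2k$ centers on the anchors of the alive summary blocks of the top frame. Let $\gamma$ be the resulting radius, with $\gamma=0$ if there are at most $2k$ anchors. If $\gamma>0$, some $2k+1$ anchors are pairwise at least $\gamma$ apart. We compute $\gamma$ whenever a wave is created.

**Algorithm 3: Sweep**, run at the start of each phase.

Choose $i_0$ so that $i_0-1$ exceeds the level of every frame and $r_{i_0}\ge2\operatorname{diam}(X)$. Twice the largest distance seen from one fixed point of the epoch serves as a bound on the diameter.

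Give each stack a wave with the live points inserted during the last phase, or with all of $X$ in the first phase. These points form singleton bundles in one cell, which has width $6r_{i+3}$ at the stack's first level $i$. For $i=i_0,i_0-1,\dots$, do the following on the stack with the parity of $i$.

1. If the stack has no wave, it has settled at level $i+2$. Pop that frame.
2. Run Pass$(i)$.
3. If the stack has no frame of level $i$, the wave has at most $2k$ cells, and $\gamma\le r_i$, proceed to the next $i$.
4. Settle the wave at level $i$.
5. If $S(r_i)$ has more than $2k$ centers, set $\ell=i$. Settle the other stack's wave, if it has one, at level $\ell+1$, and stop.

**Implementation.** Bundles are stored in Euler tour trees [12]. These support linking, cutting, finding the root, marking, and finding a marked vertex of a tree, in $O(\log N)$ time. Live points are marked. Edges are kept in meldable heaps, ordered by length.

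Each cell has a flag that records whether it is isolated. A pivot in an isolated cell looks only at that cell. Any other pivot finds the adjacent cells in $O(K)$ time. Call a pivot *busy* unless it is the only pivot from an isolated input cell. A pivot that is not busy starts an isolated cell, since $w\ge6s$. So after a pass with at most $2k$ cells, the flags are updated in $O(k)$ time per busy pivot.

A cell is *quiet* if it is isolated, has one bundle, and is anchored at that bundle's root. A pass leaves a quiet cell unchanged unless one of its edges is cut. We count its bundle as a pivot without touching it. When both stacks hold waves with only quiet cells, we jump in $O(1)$ time to the first level at which an edge is cut or the test in step 3 of the sweep fails. Skipped passes are regarded as executed.

### 4.5 The Complete Algorithm

After each sweep, we build a new coarse structure on the summary blocks of frame $\ell$. A point inserted during the phase enters this structure as a block of radius $0$. It also enters the threshold lists of frames $\ell$ and $\ell+1$. It remains there until it is deleted or the frame is popped, even if it later belongs to a group as well.

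Deleting a point may kill its bundle, its group, the summary block containing that group, and further summary blocks up the stack. Counters of alive members detect each death in constant time. Items that die together are deleted in order of insertion.

Frames $\ell$ and $\ell+1$ serve the thresholds in $[r_\ell,r_{\ell+2})$, and the coarse structure serves all larger ones. After each update, let $\theta^*$ be the smallest threshold that is at least $r_\ell$ and has at most $k$ centers. We output one live point for each of these centers. In an epoch with $n_0\le 8k$, we output $X$ if $|X|\le k$, and otherwise choose $\theta^*$ among all thresholds.

To find live points, each bundle caches one, each group lists its bundles, and each summary block lists its alive groups. The summary blocks of all frames but the top one form a forest under containment, which we also store in Euler tour trees. A block is marked if it has an alive group, and each root caches a marked block. This costs $O(\log N)$ per deletion and $O(K\log N)$ per push or pop. A live point of any item of a top frame is then available in $O(1)$ time. Conversely, two root queries lead from a live point to its item in a top frame, and so to its center.

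## 5 AMORTIZED ANALYSIS

We use randomness only through the following observation, which we sum over all draws.

**Symmetry.** Draw an element uniformly from a set. Consider a family of pairs in the set, each with one designated member, all fixed before the draw. Then the expected number of pairs containing the drawn element is twice the expected number of pairs in which it is the designated member.

### 5.1 Warmup: One Threshold

The update sequence determines when a block dies. So the order in which the current items will be deleted is fixed before each draw, although the algorithm does not know it.

**Lemma 5.1.** *A list that receives a bounded number $I$ of insertions takes expected total time $O(K\,\mathbb E[I])$. This holds even if the insertions, and the time at which the list is discarded, depend on its earlier random choices.*

*Proof.* Let $Z$ count the times a resident becomes a guest, so that guests are created $I+Z$ times. Let $P$ count entries into the pool, where a reset counts as an entry for every item of $A$. An entry by a walk uses up one guest, and a reset uses up more than $\frac34|A|$ guests. Hence $P\le\frac43(I+Z)$.

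At most $P$ residents are created. A resident becomes a guest only if it outlives its center, so symmetry gives $\mathbb E[Z]\le\mathbb E[P]/2$. Together these inequalities yield
$$\mathbb E[Z]\le2\,\mathbb E[I],\qquad \mathbb E[P]\le4\,\mathbb E[I].$$

Fix a pool entry of an item $x$, and consider the period until $x$ leaves the pool or the next reset occurs. A center drawn in this period that outlives $x$ stays a center to the end of the period. There are therefore at most $K+1$ such centers. By symmetry, Draw makes at most $2(K+1)\mathbb E[P]$ comparisons in expectation.

For the walks, let $\operatorname{pos}(x)$ be the index of the cluster of $x$. It is $h$ for a pool item, and the number of centers behind it for a walking item. Define
$$\Psi=\sum_{x\text{ guest}}(K+1-\operatorname{pos}(x))+3\sum_{x\text{ not a guest}}\operatorname{pos}(x)\ \ge 0 .$$
Each comparison in a walk lowers $\Psi$ by one. Deleting a center without a reset lowers by one the positions of exactly the items of $A$. At most three quarters of them are guests, so this does not raise $\Psi$.

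The other increases are at most $K+1$ per new guest, $3(K+1)$ per pool entry, and $3$ per pool item in each draw. Their expected sum is $O(K\,\mathbb E[I])$. All remaining work is $O(K)$ per update and $O(1)$ per comparison or pool entry. ∎

Running one list for each threshold between the known extreme distances, as in [4], already improves both [4] and [2].

**Corollary 5.2.** *A $(2+\epsilon)$-approximation can be maintained in expected amortized time $O(k\epsilon^{-1}\log(2\Delta))$, with $O(1)$ time to find the cluster of a point.*

### 5.2 Few Items

**Lemma 5.3.** *A coarse structure that receives $m$ insertions takes $O(m^2L)$ total time and $O(mL)$ space. At every threshold $\theta$:*

- *the centers are pairwise more than $\theta$ apart;*
- *every alive item is within $(1+2/\lambda)\theta$ of a center;*
- *every center is within $2\theta/\lambda$ of a known alive item.*

*After each update, it finds the smallest threshold with at most $k$ centers, together with its clustering. Here we assume either a given lower limit on the threshold, or more than $k$ distinct alive items.*

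*Proof.* A node $z$ with parent $y$ satisfies $d(z,y)\le\sigma(z)\le\sigma(y)/2$. At insertion $\sigma(z)\ge\alpha(y)$, so insertions change no existing value of $\alpha$. Thus a node that ceases to be present never becomes present again.

For an alive node, its first ancestor of size above $\theta/\lambda$, possibly itself, is present. By a geometric sum, this ancestor is within $2\theta/\lambda$. Conversely, following the children that define $\alpha$ leads from a present node $z$ to an alive node within $2\alpha(z)\le2\theta/\lambda$.

Two present tall nodes are more than $2\theta$ apart. Otherwise the older one was a candidate parent for the younger, whose size would then be at most $2\theta$. So a present node outside the list is farther than $\theta$ from all other present nodes. The three stated properties follow.

Let $M_\theta$ count all nodes ever inserted with $\theta/\lambda<\sigma(z)\le4\theta$. Then $\sum_\theta M_\theta=O(mL)$. Each such node is within $\theta$ of at most one present tall node, so the list for $\theta$ never holds more than $2M_\theta$ nodes. Hence at most $2mM_\theta$ pairs are ever in it together. No item walks to the same center twice, so all walks cost $O(m^2L)$.

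A new node is compared with all nodes at the $O(L)$ thresholds where it is short, and with the short nodes at the other thresholds. After a deletion, we recompute $\alpha$ and scan the lists for nodes that are no longer present. Either task costs $O(mL)$.

Call a threshold *relevant* if it is the given lower limit, or lies in $[\sigma(z)/4,\tau\lambda\sigma(z)]$ for a node of finite positive size. We keep the $O(mL)$ relevant thresholds sorted by merging. If $\theta$ is not relevant, then $\theta$ and $\theta/\tau$ have the same present nodes and empty lists. So the threshold we seek is relevant.

Each node is present on an interval of thresholds, whose ends are given by sizes of nodes. Prefix sums therefore count the present nodes, and hence the centers, at all relevant thresholds in $O(mL)$ time. A traversal of the forest gives the clustering. There are at most $2m$ updates in all. ∎

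### 5.3 Arbitrary Changes of Level

Fix an epoch with $n_0>8k$. It has $O(N/k)$ phases.

**Lemma 5.4.** *Every level reached by a sweep is safe, and the sweep terminates. At its end the top frames have levels $\ell$ and $\ell+1$, the items of each contain $X$, and $X$ has $2k+1$ points pairwise more than $(1-12/\lambda)r_\ell$ apart. Within one stack, a given point takes part in passes at strictly decreasing levels throughout the epoch.*

*Proof.* We use induction over the execution. In each stack, every live point is in the wave or in a group. Level $i_0$ is safe.

Suppose the test in step 3 succeeds at level $i$. The wave is covered by $2k$ balls of radius $2r_{i-1}$. The top frame has level at most $i-2$, so the other live points are covered by $2k$ balls of radius $r_i+6r_{i-1}\le2r_i$. If instead the sweep continues after step 5, Fact 4.1 gives a cover of $X$ by $2k$ such balls. In both cases level $i-1$ is safe.

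Since $|X|>K$, sufficiently low levels are not safe, and the sweep stops. Fact 4.1 then supplies the $2k+1$ points. In particular $\ell\ne i_0$, so the other stack has made its pass at level $\ell+1$.

Finally, a point settled at level $i$ takes part in no further pass until its frame is popped. That pass has level $i-2$. ∎

**Lemma 5.5.** *The epoch has $O(N/k)$ settles and pops.*

*Proof.* Suppose step 4 creates a frame at level $i$. Then the wave has more than $2k$ cells, or $\gamma>r_i$. In the first case, Fact 4.2 gives $2k+1$ live points of the wave that are pairwise more than $r_{i-1}/2$ apart. In the second case, the lower frames contain such points, because $r_i-12r_{i-1}>r_{i-1}/2$.

If the sweep reaches level $i-2$, the new frame is popped and step 3 fails again for the same reason. Step 5 then stops the sweep, because $2k$ balls of radius $2r_{i-2}$ cannot cover those points. Thus each sweep creates $O(1)$ frames. Each frame is popped at most once, and all but two settles of a sweep are followed by a pop. ∎

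The next lemma explains why the number of levels does not multiply the cost $k$. For a bundle $a$, as it stands after step 1 of a pass, let $\operatorname{last}(a)$ be its longest-living point.

**Lemma 5.6.** *The expected number of failed comparisons is $O(KN)$, and the expected number of groups created is $O(N)$.*

*Proof.* Fix a stack. Suppose bundle $a$ fails against pivot $b$, and $q=\operatorname{last}(b)$ outlives $p=\operatorname{last}(a)$. Charge the comparison to $p$ and call $q$ its *witness*. By symmetry, half of the failures are charged in expectation. We show that $p$ receives at most $5K$ charges.

Witnesses of $p$ from one pass at level $i$ are pairwise more than $r_{i-1}/2$ apart. The comparisons failed and involved adjacent cells, so each witness $q$ satisfies
$$r_{i-1}/2<d(p,q)\le30r_{i+3}.$$
Witnesses from levels $i$ and $i'\le i-6$ are therefore more than $r_{i-1}/2-30r_{i-3}\ge r_{i-1}/4$ apart.

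Let $j$ be the level of the last pass that charges $p$. At that time all witnesses of $p$ are live, and level $j$ is safe. Divide the levels $i\ge j+4$ of this stack into their three residue classes modulo $6$. Within a class, the witnesses are pairwise more than $r_{j+3}/4>4r_{j+1}$ apart, so there are at most $K$ of them. Levels $j$ and $j+2$ contribute at most $K$ charges each, by the rule for strays. This proves the first claim.

Each stray accounts for $K$ failures, so there are $O(N)$ strays in expectation. The other groups come from pivots. In a settle at level $i$, order the points $\operatorname{last}(b)$ of the pivots by deletion time, and charge one unit to each except the last $K$.

If $p$ is charged, then $X$ contains $K+1$ points pairwise more than $r_{i-1}/2$ apart for as long as $p$ lives. No level $j\le i-4$ is safe during that time. Hence $p$ is charged at most twice. By Lemma 5.5, there are $O(N)$ uncharged pivots in all settles. ∎

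**Lemma 5.7.** *In expectation there are $O(N\log^2N)$ absorptions, and $O(N\log N)$ links and cuts.*

*Proof.* Fix a stack. A root absorbed at distance zero is linked permanently, so this happens at most $N$ times.

Let $B(x,\rho)$ be the set of all points of the epoch within $\rho$ of $x$. Call $x$ *light at* $b\in\mathbb Z$ if $|B(x,2^{b+2})|\ge2|B(x,2^{b-2})|$. Ball sizes lie between $1$ and $N$, so $x$ is light at only $O(\log N)$ values of $b$.

Suppose $2^b\le d(x,y)<2^{b+1}$. The balls of radius $2^{b-2}$ around $x$ and $y$ are disjoint, and their union lies in both $B(x,2^{b+2})$ and $B(y,2^{b+2})$. So one of the two points is light at $b$. By symmetry, it suffices up to a factor of two to count the events in which the absorbed root is light.

Fix that root $x$ and the value $b$. An absorption without a link requires $s/(4N)<d(x,y)\le s$. This is possible at only $O(\log N)$ levels.

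A link requires $2^b\le s/(4N)$. For a second link with the same $b$, the first edge must have been cut, so $s/(4N)<2^{b+1}$. In all later passes $s/(4N)<2^b$, so there is no third link. Summing over $x$ and its light values gives both bounds, since every cut removes an earlier link. ∎

**Lemma 5.8.** *The expected number of busy pivots is $O(N)$.*

*Proof.* Consider one wave from its creation until it settles. Its live points do not change during this time. The pivots of its last pass become groups and are counted by Lemma 5.6.

Number its other passes $1,2,\dots$. Pass $j$ has no strays and produces $h_j\le2k$ cells. Let $u_j$ of them be non-isolated. A graph without isolated vertices has a dominating set containing at most half of its vertices. Hence the wave is covered by at most $h_j-u_j/2$ balls of radius $8s$, where $s$ is the parameter of pass $j$. For $j\ge2$, the preceding pass gives $h_{j-1}$ live points pairwise more than $\lambda^2s/2>16s$ apart. Thus
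$$u_j\le2(h_j-h_{j-1}).$$

Every isolated input cell of pass $j\ge 2$ contains a pivot. Suppose $a$ of these cells contain exactly one, and $b$ contain more. Then $h_{j-1}=a+b+u_{j-1}$ and $h_j\ge a+2b$. The number of busy pivots is therefore
$$h_j-a\le2(h_j-a-b)=2(h_j-h_{j-1}+u_{j-1}).$$
These bounds telescope to $O(k)$ per wave. By Lemma 5.5 there are $O(N/k)$ waves. ∎

**Theorem 5.9.** *For every $0<\epsilon\le1$, the algorithm maintains at most $k$ live centers whose radius is always at most $(2+\epsilon)\mathrm{OPT}$. Against an oblivious adversary, $T$ updates take expected time $O(TU)$, where*
$$U=\frac k\epsilon\log\frac2\epsilon+\log^2n .$$
*The space is $O(\frac n\epsilon\log\frac2\epsilon)$, and the center assigned to a live point is found in $O(\log n)$ time. The algorithm need not know $n$, $T$ or $\Delta$.*

*Proof.* *Approximation.* The blocks used at a threshold $\theta$ have radius at most $6\theta/\lambda$. Put $\beta=16/\lambda\le0.08\epsilon$. By Fact 4.1 and Lemma 5.3, the output has radius at most $(1+\beta)\theta^*$.

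If $\theta^*/\tau$ is also served, it has more than $k$ centers. The same two statements then give $k+1$ live points pairwise more than $(1-\beta)\theta^*/\tau$ apart. Otherwise $\theta^*=r_\ell$, and Lemma 5.4 supplies such points, because at most $k$ of its $2k+1$ points have been deleted. The ratio is therefore at most
$$2\tau\,\frac{1+\beta}{1-\beta}\le2+\epsilon .$$

*Time.* An epoch with $n_0\le8k$ costs $O(NkL)$ by Lemma 5.3. In any other epoch the expected costs are as follows.

- By Lemmas 5.5 and 5.6, frames receive $O(N)$ items in total, counting groups, inherited summary blocks and new points. Each enters at most $L+1$ lists. By Lemma 5.1, the lists cost $O(NkL)$, including all deletions.
- The $O(N/k)$ coarse structures receive at most $5k$ insertions each, and cost $O(NkL)$ in total.
- Creating a wave, with its flags and $\gamma$, costs $O(k^2)$ plus constant time per group and bundle. A push, pop or heap meld costs a further $O(L+k\log N)$. Each of these occurs $O(N/k)$ times.
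- Passes cost $O(1)$ per comparison, $O(k)$ per busy pivot and $O(\log N)$ per link or cut. Any other bundle that is touched is alone in its cell, and is charged to a cut or to the $O(k^2)$ above. Each iteration of a sweep that is not skipped is charged to such work, or to a settle, at the same or a neighboring level. Lemmas 5.6–5.8 bound the total by $O(Nk+N\log^2N)$.
- Maintaining live representatives and producing the output costs $O(k+L+\log N)$ per update.

An epoch thus costs $O(NU)$. For every epoch but the first, $N$ is at most a constant times the length of the preceding epoch. The first epoch costs $O(kL)$ per update by Lemma 5.3. Summing gives $O(TU)$.

*Space.* In each stack the groups are disjoint, there are at most $N$ singleton items, and each of the $O(N/k)$ frames inherits at most $K$ blocks. The lists therefore occupy $O(NL)$ space. The forests and heaps occupy $O(N)$, the coarse structure occupies $O(kL)$, and $N=O(n)$. Queries were described in Section 4.5. ∎

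**High Probability Statements.** Restarting slow epochs turns the expectation into a tail bound.

**Theorem 5.10.** *A variant of the algorithm has the same guarantees and, for every $0<\delta<1$, takes total time $O(U(T+n\log(1/\delta)))$ with probability at least $1-\delta$.*

*Proof.* Give each epoch a budget of twice the bound on its expected cost. Whenever the budget runs out, rebuild from the current set $X$ with fresh randomness and a new budget, and continue the epoch. By Markov's inequality, each attempt finishes the epoch with conditional probability at least $1/2$.

After the first epoch, which is deterministic, the time is thus dominated by $O(U)\sum_eN_eG_e$. Here $N_e$ is the value of $N$ in epoch $e$, the $G_e$ are independent geometric variables of mean $2$, and $\sum_eN_e=O(T)$. For $0\le x\le1/4$ we have $\mathbb E[e^{xG_e}]=e^x/(2-e^x)\le e^{3x}$. Put $M=\max_eN_e=O(n)$ and take $x=N_e/(4M)$. Markov's inequality gives
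$$\Pr\Big[\sum_eN_eG_e>3\sum_eN_e+4M\ln(1/\delta)\Big]\le\delta.\qquad∎$$

## 6 APPROXIMATION RATIO EXACTLY TWO

Rounding to a grid of thresholds loses a factor $1+\epsilon$. To avoid this loss, we maintain a solution for every real threshold, sharing one solution across each of a small number of intervals. In this section $n$ is known, and logarithms are binary.

**Theorem 6.1.** *For every integer $1\le D\le\log n$, a $2$-approximation can be maintained against an oblivious adversary so that each update takes expected time*
$$O\!\left(k^2\binom{D+k}{k+1}n^{1/D}\right).$$
*Suitable choices of $D$ give $O(k^2\,4^{\sqrt{\log n\log(k+2)}})$, and $O(\log^{k+1}n)$ for fixed $k$.*

*Proof.* Put $p_t=n^{t/D-1}$. Each inserted point joins the sample $R_t$ with probability $p_t$, independently for $t=1,\dots,D$. In particular $R_D=X$.

*The tree.* Every node $v$ of our tree has a nonempty interval $[a_v,b_v)$ and a set $C_v\subseteq X$ of at most $k+1$ points, pairwise at least $b_v$ apart. The node is *open* if $|C_v|\le k$. An open node also stores $Y_v=\{x\in X:d(x,C_v)>a_v\}$. The root has interval $[0,\infty)$ and $C_v=\emptyset$, where $d(x,\emptyset)=\infty$.

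An open node $v$ of depth $t-1<D$ is expanded by farthest-first traversal of $R_t\cap Y_v$, starting from $C_v$. Ties are broken by insertion order. The traversal selects $z_1,\dots,z_q$ and stops when there are $k+1$ points in total or the sample is exhausted. Let $g_j$ be the distance from $z_j$ to $C_v\cup\{z_1,\dots,z_{j-1}\}$, and put $g_0=\infty$ and $g_{q+1}=0$. This sequence is nonincreasing.

For $0\le j\le q$, child $j$ has the set $C_v\cup\{z_1,\dots,z_j\}$ and the interval $[a_v,b_v)\cap[g_{j+1},g_j)$. It is omitted if this interval is empty. The $Y$-sets of the children are subsets of $Y_v$, so the expansion takes time $O(k(1+|Y_v|))$.

*Approximation.* The intervals of the leaves partition $[0,\infty)$. The last leaf has $b_v=\infty$, so it has at most one center and is open. Open leaves have $Y_v=\emptyset$, because $R_D=X$. We output $C_v$ for the leftmost open leaf $v$. Its radius is at most $a_v$. If $a_v>0$, the preceding leaf has $k+1$ points pairwise at least $a_v$ apart, so $\mathrm{OPT}\ge a_v/2$.

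*Updates.* When $x$ is inserted or deleted, let $t$ be least with $x\in R_t$. At depths below $t$, only the membership of $x$ in the sets $Y_v$ changes. This costs $O(k)$ per open node. We rebuild depths $t,\dots,D$. The tree is always a function of the current ordered point set and its samples.

Condition on the sample memberships of $x$ and on $R_1,\dots,R_{t-1}$, and consider an expansion that uses $R_t$. View each step as scanning the unselected points of $Y_v$ in decreasing order of distance until it meets a sampled point. Apart from $x$, a step examines at most $1/p_t$ previously unexamined points in expectation. Every point in the $Y$-set of an open child $j$ is examined in step $j+1$, and there are at most $k+1$ steps. So the union of these sets has expected size at most $1+(k+1)/p_t$. At the root, $|Y_v|\le n=1/p_0$.

Open nodes of depth $t-1$ are indexed by sequences of $t-1$ nonnegative integers with sum at most $k$. There are $\binom{t-1+k}{k}$ such sequences. Hence discarding and rebuilding depth $t$ has conditional expected cost $O(k^2\binom{t-1+k}{k}/p_{t-1})$. It happens with probability at most $p_1+\dots+p_t\le2p_t$. Summing over $t$ proves the bound, which also covers a traversal of the whole tree.

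Finally, $\binom{D+k}{k+1}\le(k+2)^{D-1}$. The two special cases follow by taking $D=\lceil\sqrt{\log n/\log(k+2)}\rceil$ and $D=\lfloor\log n\rfloor$. ∎

## 7 CONCLUSION AND FUTURE WORK

For fixed $\epsilon$ and $k\ge\log^2n$, Theorem 5.9 matches the $\Omega(k)$ lower bound of [2] for fully dynamic $(2+\epsilon)$-approximate $k$-center, using linear space. Theorem 6.1 shows that the loss of $\epsilon$ can be avoided in subpolynomial time when $k=n^{o(1)}$. Our results are theoretical, and we have not evaluated the algorithms experimentally.

It remains open whether the additive $\log^2n$ can be reduced, whether the main bound can be made worst-case, and whether ratio exactly $2$ is possible in time $k\cdot\operatorname{polylog}n$.
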